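\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\x}{\boldsymbol{x}}
\newcommand{\y}{\boldsymbol{y}}
\newcommand{\U}{\boldsymbol{u}}
\newcommand{\vv}{\boldsymbol{v}}
\newcommand{\w}{\boldsymbol{w}}
\newcommand{\Z}{\boldsymbol{z}}
\newcommand{\f}{\boldsymbol{f}}
\newcommand{\h}{\boldsymbol{h}}
\newcommand{\e}{\boldsymbol{e}}
\newcommand{\W}{\boldsymbol{W}}
\newcommand{\Th}{\boldsymbol{\theta}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Sph}{\mathbb{S}^{d-1}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Ob}{\mathcal{O}}
\newcommand{\vol}{\operatorname{vol}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\title{Ergodicity without H\"ormander's theorem:\\
a short proof for Microcanonical Langevin Monte Carlo}
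\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Microcanonical Langevin Monte Carlo (MCLMC) explores a target distribution with a particle of unit speed, whose direction is bent by a force and perturbed by noise. Robnik and Seljak showed that this process has a unique stationary distribution and that expectation values converge exponentially fast. Their argument relies on H\"ormander's theorem, the support theorem and a control problem for the deterministic flow. We give a short, self-contained proof that needs none of these. We rotate the noise so that the particle travels along the coordinate axes, and we average over the time spent in each direction. Girsanov's theorem and Brouwer's fixed point theorem then bound the probability of arriving in a set from below by a constant times the square of its volume. Uniqueness, and exponential convergence under periodic boundary conditions, follow in a few lines, for any nonzero noise and any locally Lipschitz potential. An explicit formula for the Girsanov weight identifies the stationary distribution. It also yields exponential convergence on the whole space for smooth, strongly convex potentials.
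\end{abstract}

\section{Introduction}

Many computations in statistics and physics come down to averaging over a density proportional to $e^{-S(\x)}$ on a high-dimensional space. A sampler estimates such averages by running a Markov process. For this to work, the process must have no equilibrium other than the intended one, and it should approach that equilibrium quickly.

Microcanonical Langevin Monte Carlo (MCLMC) \citep{RS} runs a particle with position $\x$ and unit velocity $\U$. Both the force and the noise act only on the direction of $\U$. The two main theorems of \citet[Sections 5 and 6]{RS} are \emph{ergodicity}, meaning that the stationary distribution is unique, and \emph{geometric ergodicity}, meaning that expectation values converge exponentially fast. The difficulty is that the position receives no noise of its own. The original proof computes Lie brackets and applies H\"ormander's theorem to get a density. It joins points by geodesics of a conformal metric, and moves the density along them with the support theorem and a lemma on random embeddings. It concludes with a Lyapunov function and two general ergodic theorems.

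The same stochastic differential equation (SDE) is known in industrial mathematics as the fiber lay-down model \citep{GKMW}. For $d=2$, \citet{KSW} remove the force by Girsanov's theorem and apply H\"ormander's theorem to the force-free process. They obtain ergodicity, and geometric ergodicity for a class of potentials that are radial at infinity. In all dimensions, \citet{GKMS} deduce mixing from hypoellipticity and a version of Doob's theorem. Hypocoercivity gives exponential convergence in $L^2$ \citep{GKMS,GS}, but a further argument is then needed for singular initial distributions, such as a fixed starting point. The force-free process has recently been studied by Malliavin calculus in the plane \citep{ABBF}, and by a cancellation argument for Fourier modes on the torus \citep{LMM}.

It is natural to ask whether any regularity theory is needed here. We show that it is not. If $K_T$ is the transition kernel and $|A|$ is the phase space volume, all that is required is
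\begin{equation}\label{eq:key}
    K_T(\Z,A)\;\geq\; c\,|A|^2
\end{equation}
for points $\Z$ and Borel sets $A$ in a given compact region. To prove this, we multiply a Brownian motion on the sphere by a deterministic, time-dependent rotation. The rotation only adds a bounded drift, which Girsanov's theorem can exchange for the force. We let the rotation pause at each of the $2d$ coordinate directions. For a fixed noise path, the final position is then a Lipschitz function of the lengths of the pauses, and Brouwer's theorem shows that it takes every value in a large cube. Averaging over the pauses gives \eqref{eq:key}. No Jacobian has to be inverted and no density is constructed.

The ingredients have precedents. The reduction to the force-free process is used by \citet{KSW}. Producing a density from random switching times is the standard method for randomly switched vector fields \citep{BH,BLMZ}. The closest work in spirit is \citet{Shirikyan}, who replaces hypoellipticity by the topologically stable controllability of \citet{AS} for a general class of randomly driven systems. That argument uses degree theory, Sard's theorem and Krener's construction, whose roles are played here by one explicit family of rotations. Combining a change of measure with H\"older's inequality is familiar from Harnack inequalities \citep{ATW,GW}. The contraction argument that we use on unbounded space is due to \citet{HM}.

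In Section \ref{sec:stochastic} we compare MCLMC with the force-free process and identify the stationary distribution. In Section \ref{sec:ergodicity} we prove \eqref{eq:key} and deduce ergodicity. In Section \ref{sec:geometric} we deduce geometric ergodicity, first with the periodic boundary conditions assumed by \citet{RS} and then on all of $\R^d$. No result of that paper is used.

\section{Stochastic dynamics}\label{sec:stochastic}

Let $d\geq2$ and $\eta>0$; the sign of $\eta$ does not affect the law of the process. The configuration space $\mathcal X$ is either $\R^d$ or a flat torus. In the second case we lift paths and functions to $\R^d$ when convenient. We assume that $S$ is locally Lipschitz and that $e^{-S}$ is integrable on $\mathcal X$. The force $\f$ is a locally bounded Borel version of $-\nabla S/(d-1)$.

Points of the phase space $\M=\mathcal X\times\Sph$ are written $\Z=(\x,\U)$. We let $d\Z$ be the product of Lebesgue measure and the uniform probability measure on the sphere, and put $|A|=\int_A d\Z$. Lebesgue measure on $\R^d$ is denoted by $\vol$. In It\^o form, the MCLMC SDE reads
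\begin{equation}\label{eq:SDE}
    d\x=\U\,dt,\qquad
    d\U=\big(P(\U)\f(\x)-\gamma\U\big)\,dt+\eta P(\U)\,d\W,
\end{equation}
where $P(\U)=I-\U\U^T$ and $\W$ is a standard Wiener process in $\R^d$. The term with $\gamma=\eta^2(d-1)/2$ is the It\^o correction of the Stratonovich equation in \citet{RS}. It keeps $\U$ on the sphere.

The \emph{free process} $\Z^0_t=(\y_t,\vv_t)$ is the solution with $\f=0$, started at $\Z=(\x,\U)$:
\begin{equation*}
    d\vv=-\gamma\vv\,dt+\eta P(\vv)\,d\W,\qquad \vv_0=\U,\qquad
    \y_t=\x+\int_0^t\vv_s\,ds .
\end{equation*}
Here $\vv$ is Brownian motion on the sphere \citep{Hsu}. Its law is equivariant under orthogonal maps. Its transition density $p_t(\U,\U')$, taken with respect to the uniform probability measure, is continuous, symmetric and strictly positive for $t>0$.

We use Girsanov's theorem in its simplest form \citep[Section 3.5]{KS}. If $\h$ is bounded and progressively measurable, then
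\begin{equation*}
    \mathcal E_t(\h)=\exp\Big(\int_0^t\h\cdot d\W-\frac12\int_0^t|\h|^2ds\Big)
\end{equation*}
has mean one, and $\W-\int\h\,ds$ is a Wiener process on $[0,t]$ under the measure $\mathcal E_t(\h)\PP$. The particle has unit speed, so $\h=P(\vv)\f(\y)/\eta$ is bounded on $[0,t]$. This choice turns the free process into a solution of \eqref{eq:SDE}, and the opposite shift turns any solution into the free process. Hence \eqref{eq:SDE} has a solution, unique in law. It is a Markov process with transition operator
\begin{equation}\label{eq:kernel}
    K_tg(\Z)=\E\big[D_t\,g(\Z^0_t)\big],\qquad D_t=\mathcal E_t\big(P(\vv)\f(\y)/\eta\big).
\end{equation}
We write $K_t(\Z,A)=K_t1_A(\Z)$. A measure $\mu$ is stationary if $\mu K_t=\mu$ for all $t\geq0$.

As in the classical ground state transformation, the stochastic integral in $D_t$ can be eliminated. For $S\in C^2$, define
\begin{equation}\label{eq:VU}
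    V(\Z)=\exp\Big(\frac{S(\x)}2-\frac{\U\cdot\f(\x)}{\eta^2}\Big),\qquad
    U(\Z)=\frac1{\eta^2}\Big(\U\cdot\nabla\f(\x)\,\U+\frac12|P(\U)\f(\x)|^2\Big).
\end{equation}

\begin{lemma}[Path weight]\label{weight}
If $S\in C^2$, then
\begin{equation*}
    D_t=\frac{V(\Z^0_0)}{V(\Z^0_t)}\exp\Big(-\int_0^tU(\Z^0_s)\,ds\Big).
\end{equation*}
\end{lemma}

\begin{proof}
The path $\y$ is $C^1$, so the product rule gives
\begin{equation*}
    d\log V(\Z^0)=\Big(\frac12\vv\cdot\nabla S+\frac{\gamma}{\eta^2}\vv\cdot\f-\frac1{\eta^2}\vv\cdot\nabla\f\,\vv\Big)dt-\frac1\eta P(\vv)\f\cdot d\W .
\end{equation*}
The first two terms cancel by the definitions of $\f$ and $\gamma$. Adding $d\log D$ cancels the stochastic integral and leaves $-U(\Z^0)\,dt$.
\end{proof}

\begin{theorem}[Stationarity]\label{stationarity}
The probability measure $\rho_\infty\propto e^{-S(\x)}d\Z$ is stationary.
\end{theorem}

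\begin{proof}
Suppose first that $S\in C^2$, and write $\bar\Z=(\x,-\U)$. Let $\mathbb Q$ be the $\sigma$-finite law of the free process on $[0,t]$ when its starting point is distributed according to $d\Z$. Consider the time reversal $\Z^0_s\mapsto\bar\Z^0_{t-s}$. The reversed velocity $-\vv_{t-s}$ is again a stationary Brownian motion on the sphere, by the symmetry of $p$. The reversed position is its integral. Given $\vv$, the new starting position $\y_0+\int_0^t\vv_s\,ds$ again has Lebesgue distribution. Thus the reversal preserves $\mathbb Q$.

We have $V(\Z)V(\bar\Z)=e^{S(\x)}$ and $U(\bar\Z)=U(\Z)$. By Lemma \ref{weight},
\begin{equation*}
    e^{-S(\y_0)}D_t=\frac{\exp\big(-\int_0^tU(\Z^0_s)\,ds\big)}{V(\bar\Z^0_0)\,V(\Z^0_t)},
\end{equation*}
and this weight is also unchanged by the reversal. For $g\geq0$ it follows that
\begin{equation}\label{eq:invariance}
    \int e^{-S}K_tg\,d\Z
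    =\int e^{-S(\y_0)}D_t\,g(\Z^0_t)\,d\mathbb Q
    =\int e^{-S(\y_0)}D_t\,g(\bar\Z^0_0)\,d\mathbb Q
    =\int e^{-S}g\,d\Z ,
\end{equation}
where the last step uses $\E D_t=1$. Lemma \ref{mollify} in the appendix extends \eqref{eq:invariance} to locally Lipschitz $S$ by mollification.
\end{proof}

\section{Ergodicity}\label{sec:ergodicity}

We now show that there is no other stationary distribution. The first step is to steer the free process. Call $R:[0,T]\to SO(d)$ a \emph{steering} if it is deterministic, continuous and piecewise $C^1$, with $R_0=I$ and $\Vert\dot R\Vert\leq\pi$ in operator norm. The steered process is
\begin{equation*}
    \Z^R_t=(\x^R_t,\w_t),\qquad \w_t=R_t\vv_t,\qquad \x^R_t=\x+\int_0^t\w_s\,ds .
\end{equation*}

\begin{lemma}[Cost of steering]\label{cost}
Suppose that $|\f|\leq f_{\max}$ within distance $T$ of $\x$. For every steering $R$ and every Borel set $A$,
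\begin{equation*}
    K_T(\Z,A)\geq e^{-T(f_{\max}+\pi)^2/\eta^2}\;\PP(\Z^R_T\in A)^2 .
\end{equation*}
\end{lemma}

\begin{proof}
The process $\W'=\int R\,d\W$ is a Wiener process, and $RP(\vv)=P(\w)R$. The vector $\dot RR^T\w$ is orthogonal to $\w$, because $\dot RR^T$ is antisymmetric. Therefore
\begin{equation*}
    d\w=\big(P(\w)\f(\x^R)-\gamma\w\big)\,dt+\eta P(\w)\,(d\W'-\h\,dt),
    \qquad \h=\frac{\f(\x^R)-\dot RR^T\w}{\eta}.
\end{equation*}
Form $\mathcal E_T(\h)$ with $\W'$ in place of $\W$. Under $\mathcal E_T(\h)\PP$ the process $\Z^R$ solves \eqref{eq:SDE}, so the Cauchy--Schwarz inequality gives
\begin{equation*}
    \PP(\Z^R_T\in A)^2\leq\E\big[\mathcal E_T(\h)\,1_A(\Z^R_T)\big]\;\E\big[1/\mathcal E_T(\h)\big]
    =K_T(\Z,A)\;\E\Big[\mathcal E_T(-\h)\,e^{\int_0^T|\h|^2dt}\Big].
\end{equation*}
To finish, use $|\h|\leq(f_{\max}+\pi)/\eta$ and $\E\,\mathcal E_T(-\h)=1$.
\end{proof}

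\begin{lemma}[Volume bound]\label{volume}
For every compact $\C\subset\M$ there are an integer $T\geq1$ and a constant $c>0$ such that $K_T(\Z,A)\geq c|A|^2$ for all $\Z\in\C$ and all Borel sets $A\subset\C$.
\end{lemma}

\begin{proof}
On the torus, lift $\Z$ and $A$ to a bounded fundamental domain; this can only decrease $K_T(\Z,A)$. We may therefore work on $\R^d$ and take $\C=[-r,r]^d\times\Sph$ with $r$ a positive integer. Put
\begin{equation*}
    L=2r+2d+2,\qquad T=dL+2d+1,\qquad \Theta=[-L,L]^d,
\end{equation*}
and fix $\Z=(\x,\U)\in\C$. In stage I we construct steerings indexed by $\Th\in\Theta$. In stage II we vary $\Th$ with the noise held fixed. In stage III we average over the noise.

\medskip
\underline{Stage I}: Choose $G_i^\pm\in SO(d)$ with $G_i^\pm\U=\pm\e_i$, where $\e_1,\ldots,\e_d$ is the standard basis. Any rotation $G$ can be joined to any other by a \emph{turn} $s\mapsto e^{s\Omega}G$, $0\leq s\leq1$, with $\Omega$ antisymmetric and $\Vert\Omega\Vert\leq\pi$. Fix $2d+1$ turns that connect, in order,
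\begin{equation*}
    I,\;G_1^+,\;G_1^-,\;\ldots,\;G_d^+,\;G_d^-,\;I .
\end{equation*}
The steering $R^{\Th}$ performs these turns and pauses at $G_i^\pm$ for time $(L\pm\theta_i)/2$. For every $\Th$, the pauses last $dL$ in total and are over by time $T-1$, and the steering ends at time $T$ with $R^{\Th}_T=I$. The steered process therefore ends at $(\x+F(\Th),\vv_T)$, where
\begin{equation*}
    F(\Th)=\int_0^TR^{\Th}_t\vv_t\,dt .
\end{equation*}
Changing $\theta_i$ by $\delta$ shifts the turn from $G_i^+$ to $G_i^-$ in time by $\delta/2$ and leaves all other turns in place. A turn has length at most $\pi$, so $F$ changes by at most $\pi|\delta|/2$. Hence, for every noise path, $F$ is Lipschitz with constant $2d$ in the maximum norm.

\medskip
\underline{Stage II}: Fix a noise path in the event
\begin{equation*}
    \mathcal G=\big\{|\vv_t-\U|\leq1/(dL)\ \text{ for all }t\leq T-1\big\}.
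\end{equation*}
If $\vv_t$ were equal to $\U$, the pauses would contribute exactly $\Th$ to $F(\Th)$. On $\mathcal G$ their contribution differs from $\Th$ by at most $1$. The turns contribute a vector of length at most $2d+1$. Thus
\begin{equation*}
    |F(\Th)-\Th|\leq2d+2\qquad\text{for all }\Th\in\Theta .
\end{equation*}
For any $\boldsymbol\xi\in[-2r,2r]^d$, the continuous map $\Th\mapsto\boldsymbol\xi+\Th-F(\Th)$ therefore sends the cube $\Theta$ into itself. By Brouwer's theorem it has a fixed point, and at that point $F(\Th)=\boldsymbol\xi$. So $F(\Theta)$ contains $[-2r,2r]^d$.

A map with Lipschitz constant $2d$ in the maximum norm enlarges volumes by a factor of at most $(2d)^d$, as one sees by covering with cubes. Every Borel set $B\subset[-2r,2r]^d$ is the image of $F^{-1}(B)$, so
\begin{equation}\label{eq:preimage}
    \frac{\vol F^{-1}(B)}{\vol\Theta}\geq(4dL)^{-d}\vol B .
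\end{equation}

\medskip
\underline{Stage III}: Let $A_{\w}=\{\y:(\y,\w)\in A\}$. The final velocity $\vv_T$ does not depend on $\Th$, so we may apply \eqref{eq:preimage} to $B=A_{\vv_T}-\x$. The event $\mathcal G$ is determined by time $T-1$. Given the path up to that time, $\vv_T$ has density at least $p_*=\min p_1>0$. By Fubini's theorem,
\begin{equation*}
    \frac1{\vol\Theta}\int_\Theta\PP\big(\Z_T^{R^{\Th}}\in A\big)\,d\Th
    \geq(4dL)^{-d}\,\E\big[1_{\mathcal G}\vol A_{\vv_T}\big]
    \geq(4dL)^{-d}\,\PP(\mathcal G)\,p_*\,|A| .
\end{equation*}
The probability $\PP(\mathcal G)$ that a Brownian motion stays in a small cap is positive and independent of $\U$ (Lemma \ref{cap}). Choose a $\Th$ for which the integrand is at least its average. Lemma \ref{cost}, with $f_{\max}$ a bound for $|\f|$ on $[-r-T,r+T]^d$, now gives the claim.
\end{proof}

\begin{theorem}[Ergodicity]\label{ergodicity}
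For every $\eta>0$, the measure $\rho_\infty$ is the only stationary distribution of \eqref{eq:SDE}.
\end{theorem}

\begin{proof}
A nonzero finite stationary measure $\nu$ charges every set $A$ with $|A|>0$. Indeed, choose a compact $\C$ with $\nu(\C)>0$ and $|A\cap\C|>0$. Lemma \ref{volume} gives
\begin{equation*}
    \nu(A)=\int K_T(\Z,A)\,\nu(d\Z)\geq c\,\nu(\C)\,|A\cap\C|^2>0 .
\end{equation*}
Either a set or its complement has positive volume, so two such measures cannot be mutually singular.

Now suppose that $\mu\neq\rho_\infty$ is a stationary distribution. The positive and negative parts $\nu_\pm$ of $\mu-\rho_\infty$ are nonzero and mutually singular. They are also stationary. Indeed, $\nu_+K_t-\nu_-K_t=\nu_+-\nu_-$ forces $\nu_\pm K_t\geq\nu_\pm$, and $K_t$ preserves mass. This is a contradiction.
\end{proof}

\section{Geometric ergodicity}\label{sec:geometric}

We now turn to the rate of convergence, and write $\langle\Ob\rangle=\int\Ob\,d\rho_\infty$. \citet{RS} assume that the Hessian of $S$ lies between $mI$ and $MI$, and they impose periodic boundary conditions. A smooth function on a torus has a maximum, so it cannot be strongly convex. The convexity is therefore to be understood inside a periodic box, with a force that may jump across its faces. Theorem \ref{periodic} covers this case, with no assumption on the Hessian. Theorem \ref{whole} keeps the Hessian bounds and removes the box.

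\begin{lemma}[Overlap]\label{overlap}
For every compact $\C\subset\M$ there are an integer $T\geq1$ and $\alpha\in(0,1)$ such that $K_T(\Z,A)-K_T(\Z',A)\leq1-\alpha$ for all $\Z,\Z'\in\C$ and all Borel sets $A\subset\M$.
\end{lemma}

\begin{proof}
Enlarge $\C$ so that $|\C|>0$. By Lemma \ref{volume},
\begin{equation*}
    K_T(\Z,\M\setminus A)+K_T(\Z',A)\geq c\,|\C\setminus A|^2+c\,|\C\cap A|^2\geq\tfrac12c\,|\C|^2 .\qedhere
\end{equation*}
\end{proof}

\begin{theorem}[Geometric ergodicity]\label{periodic}
Let $\mathcal X$ be a torus, let $g_{\max}>\sup|\nabla S|$, and put $\phi(\Z)=\U\cdot\nabla S(\x)+g_{\max}$. There are $C,\lambda>0$ such that
\begin{equation*}
    |K_t\Ob(\Z)-\langle\Ob\rangle|\leq Ce^{-\lambda t}\phi(\Z)
\end{equation*}
for all $t\geq0$, all $\Z\in\M$ and all measurable observables with $|\Ob|\leq\phi$.
\end{theorem}

\begin{proof}
Apply Lemma \ref{overlap} with $\C=\M$. It says that $K_T$ multiplies the oscillation $\sup g-\inf g$ of a bounded function by at most $1-\alpha$. No $K_t$ increases the oscillation. By Theorem \ref{stationarity}, $\langle\Ob\rangle=\langle K_t\Ob\rangle$ is an average of the values of $K_t\Ob$. Hence
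\begin{equation*}
    |K_t\Ob(\Z)-\langle\Ob\rangle|\leq2(1-\alpha)^{\lfloor t/T\rfloor}\sup|\Ob| .
\end{equation*}
The claim follows because $\phi$ is bounded above and bounded away from zero.
\end{proof}

Lemmas \ref{cost}, \ref{volume} and \ref{overlap} use only the local boundedness of $\f$. So even if $S$ itself jumps across the faces of the box, $K_T$ is a strict contraction in total variation. The same estimate then holds with its unique fixed point, which need not be proportional to $e^{-S}$, in place of $\rho_\infty$.

This completes the proof of the two theorems of \citet{RS}. For the rest of the section, let $\mathcal X=\R^d$ and let $S\in C^2$ satisfy $mI\leq\nabla^2S\leq MI$ with $0<m\leq M$. A particle started at distance $2t$ from the origin is still at distance at least $t$ at time $t$. Any weight replacing $\phi$ must therefore grow at least exponentially. We use the function $V$ of \eqref{eq:VU}. Since $S$ grows quadratically and $|\f|$ grows linearly, $V$ has compact sublevel sets, $\inf V>0$ and $\langle V\rangle<\infty$. Moreover, $V$ grows faster than any polynomial.

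\begin{lemma}[Lyapunov function]\label{lyapunov}
For all $t\geq0$ we have $K_tV\leq e^{Mt/\eta^2}V$. There is $b>0$ such that $K_nV\leq V/4+b$ for all integers $n\geq1$.
\end{lemma}

\begin{proof}
Equation \eqref{eq:kernel} and Lemma \ref{weight} give the identity
\begin{equation*}
    K_tV(\Z)=V(\Z)\;\E\exp\Big(-\int_0^tU(\Z^0_s)\,ds\Big).
\end{equation*}
Since $\Vert\nabla\f\Vert\leq M$, we have $U\geq-M/\eta^2$, which proves the first claim.

For $s\leq1$ we have $|\f(\y_s)-\f(\x)|\leq M$, and so $|P(\vv_s)\f(\y_s)|^2\geq\frac12|P(\vv_s)\f(\x)|^2-M^2$. If $\Lambda$ is the smallest eigenvalue of $\int_0^1P(\vv_s)\,ds$, it follows that
\begin{equation*}
    \frac{K_1V(\Z)}{V(\Z)}\leq e^{(M+M^2/2)/\eta^2}\;\E\exp\Big(-\frac{\Lambda\,|\f(\x)|^2}{4\eta^2}\Big).
\end{equation*}
The law of $\Lambda$ does not depend on $\Z$, by rotational symmetry. If $\Lambda=0$, then $\vv$ stays on one line through the origin and $\vv_1=\pm\U$, which has probability zero. By dominated convergence, the right-hand side tends to zero as $|\x|\to\infty$.

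Thus $K_1V\leq V/4$ outside a compact set. On that set $K_1V$ is bounded by some $b_0>0$, by the first claim. Iterating $K_1V\leq V/4+b_0$ gives the second claim with $b=4b_0/3$.
\end{proof}

\begin{theorem}[Geometric ergodicity on the whole space]\label{whole}
Let $\mathcal X=\R^d$ and $mI\leq\nabla^2S\leq MI$. There are $C,\lambda>0$ such that
\begin{equation*}
    |K_t\Ob(\Z)-\langle\Ob\rangle|\leq Ce^{-\lambda t}V(\Z)
\end{equation*}
for all $t\geq0$, all $\Z\in\M$ and all measurable observables with $|\Ob|\leq V$.
\end{theorem}

\begin{proof}
We follow the argument of \citet{HM}. Take $T$ and $\alpha$ from Lemma \ref{overlap} for $\C=\{V\leq8b\}$, and put $\beta=\alpha/(4b)$. Suppose that a function $g$ satisfies
\begin{equation}\label{eq:weighted}
    g(\Z)-g(\Z')\leq1+\beta V(\Z)+\beta V(\Z')\qquad\text{for all }\Z,\Z'.
\end{equation}
We claim that $K_Tg/(1-\alpha/3)$ satisfies it too.

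Fix $\Z,\Z'$ and let $s=V(\Z)+V(\Z')$. The positive and negative parts $\nu_\pm$ of $K_T(\Z,\cdot)-K_T(\Z',\cdot)$ have a common mass $\kappa\leq1$, which we may assume is nonzero. They are dominated by $K_T(\Z,\cdot)$ and $K_T(\Z',\cdot)$ respectively. Integrating \eqref{eq:weighted} against $\nu_+\otimes\nu_-/\kappa$ and using Lemma \ref{lyapunov}, we get
\begin{equation*}
    K_Tg(\Z)-K_Tg(\Z')\leq\kappa+\beta(s/4+2b)=\kappa+\alpha/2+\beta s/4 .
\end{equation*}
If $s\leq8b$, then $\kappa\leq1-\alpha$, and the right-hand side is at most $(1-\alpha/2)(1+\beta s)$. If $s>8b$, then $\beta s>2\alpha$, and it is at most $1+\beta s/2\leq(1-\alpha/3)(1+\beta s)$. This proves the claim.

Write $t=nT+t'$ with $0\leq t'<T$. By Lemma \ref{lyapunov}, the function $g=\beta e^{-MT/\eta^2}K_{t'}\Ob$ has $|g|\leq\beta V$, so it satisfies \eqref{eq:weighted}. Apply the claim $n$ times and average over $\Z'$ with respect to $\rho_\infty$:
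\begin{equation*}
    |K_t\Ob(\Z)-\langle\Ob\rangle|\leq\beta^{-1}e^{MT/\eta^2}(1-\alpha/3)^n\big(1+\beta V(\Z)+\beta\langle V\rangle\big).
\end{equation*}
Since $\inf V>0$ and $\langle V\rangle<\infty$, the theorem follows.
\end{proof}

\section{Conclusions}

Ergodicity of MCLMC, and its geometric ergodicity under periodic boundary conditions, both follow from the single inequality \eqref{eq:key}. The proof of that inequality uses the rotational symmetry of the noise and the finite speed of the particle. It needs no derivative of the force and no information about the deterministic flow. The formula for the path weight gives the stationary distribution, and also the Lyapunov function needed on the whole space.

The constants obtained in this way deteriorate rapidly with the dimension, so they do not explain the observed efficiency of the sampler. Theorem \ref{ergodicity} applies to the lattice $\phi^4$ model studied by \citet{RS}. Theorem \ref{whole} does not, because that action is not convex and has an unbounded Hessian.

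\begin{thebibliography}{99}

\bibitem[Agrachev and Sarychev(2005)]{AS}
A.~A. Agrachev and A.~V. Sarychev.
\newblock Navier--Stokes equations: controllability by means of low modes forcing.
\newblock \emph{Journal of Mathematical Fluid Mechanics}, 7, 2005.

\bibitem[Arnaudon et~al.(2006)]{ATW}
M.~Arnaudon, A.~Thalmaier, and F.-Y. Wang.
\newblock Harnack inequality and heat kernel estimates on manifolds with curvature unbounded below.
\newblock \emph{Bulletin des Sciences Math\'ematiques}, 130, 2006.

\bibitem[Arnaudon et~al.(2026)]{ABBF}
M.~Arnaudon, M.~B\'en\'efice, M.~Bonnefont, and D.~F\'eral.
\newblock Large time behaviour for the semigroup of the kinetic Brownian motion in the plane.
\newblock arXiv:2603.17480, 2026.

\bibitem[Bakhtin and Hurth(2012)]{BH}
Y.~Bakhtin and T.~Hurth.
\newblock Invariant densities for dynamical systems with random switching.
\newblock \emph{Nonlinearity}, 25, 2012. arXiv:1203.5744.

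\bibitem[Bena\"im et~al.(2015)]{BLMZ}
M.~Bena\"im, S.~Le~Borgne, F.~Malrieu, and P.-A. Zitt.
\newblock Qualitative properties of certain piecewise deterministic Markov processes.
\newblock \emph{Annales de l'Institut Henri Poincar\'e, Probabilit\'es et Statistiques}, 51, 2015.

\bibitem[G\"otz et~al.(2007)]{GKMW}
T.~G\"otz, A.~Klar, N.~Marheineke, and R.~Wegener.
\newblock A stochastic model and associated Fokker--Planck equation for the fiber lay-down process in nonwoven production processes.
\newblock \emph{SIAM Journal on Applied Mathematics}, 67, 2007.

\bibitem[Grothaus et~al.(2012)]{GKMS}
M.~Grothaus, A.~Klar, J.~Maringer, and P.~Stilgenbauer.
\newblock Geometry, mixing properties and hypocoercivity of a degenerate diffusion arising in technical textile industry.
\newblock arXiv:1203.4502, 2012.

\bibitem[Grothaus and Stilgenbauer(2014)]{GS}
M.~Grothaus and P.~Stilgenbauer.
\newblock Hypocoercivity for Kolmogorov backward evolution equations and applications.
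\newblock \emph{Journal of Functional Analysis}, 267, 2014. arXiv:1207.5447.

\bibitem[Guillin and Wang(2012)]{GW}
A.~Guillin and F.-Y. Wang.
\newblock Degenerate Fokker--Planck equations: Bismut formula, gradient estimate and Harnack inequality.
\newblock \emph{Journal of Differential Equations}, 253, 2012.

\bibitem[Hairer and Mattingly(2011)]{HM}
M.~Hairer and J.~C. Mattingly.
\newblock Yet another look at Harris' ergodic theorem for Markov chains.
\newblock In \emph{Seminar on Stochastic Analysis, Random Fields and Applications VI}. Birkh\"auser, 2011.

\bibitem[Hsu(2002)]{Hsu}
E.~P. Hsu.
\newblock \emph{Stochastic Analysis on Manifolds}.
\newblock American Mathematical Society, 2002.

\bibitem[Karatzas and Shreve(1991)]{KS}
I.~Karatzas and S.~E. Shreve.
\newblock \emph{Brownian Motion and Stochastic Calculus}.
\newblock Springer, second edition, 1991.

\bibitem[Kolb et~al.(2013)]{KSW}
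M.~Kolb, M.~Savov, and A.~W\"ubker.
\newblock (Non-)ergodicity of a degenerate diffusion modeling the fiber lay down process.
\newblock \emph{SIAM Journal on Mathematical Analysis}, 45:1--13, 2013. Preprint version: arXiv:1112.6159.

\bibitem[Loher et~al.(2026)]{LMM}
A.~Loher, C.~Mooney, and C.~Mouhot.
\newblock D\"oblin--Fourier cancellation and kinetic Aleksandrov estimates.
\newblock arXiv:2610.03083, 2026.

\bibitem[Robnik and Seljak(2024)]{RS}
J.~Robnik and U.~Seljak.
\newblock Fluctuation without dissipation: Microcanonical Langevin Monte Carlo.
\newblock In \emph{Proceedings of the 6th Symposium on Advances in Approximate Bayesian Inference}, 2024. arXiv:2303.18221.

\bibitem[Shirikyan(2017)]{Shirikyan}
A.~Shirikyan.
\newblock Controllability implies mixing I. Convergence in the total variation metric.
\newblock \emph{Russian Mathematical Surveys}, 72, 2017. arXiv:1803.01892.

\end{thebibliography}

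\appendix

\section{Supplementary lemmas}

Two routine facts were used above. The first enters Lemma \ref{volume}. Its proof is the usual barrier argument; compare \citet[Section 2.3]{LMM}.

\begin{lemma}[Staying in a cap]\label{cap}
For $0<\epsilon\leq1$ and $t>0$, the probability that $|\vv_s-\U|\leq\epsilon$ for all $s\leq t$ is positive and independent of $\U$.
\end{lemma}

\begin{proof}
Independence of $\U$ follows from rotational symmetry. Let $q_s=\vv_s\cdot\U$ and $a=1-\epsilon^2/2$, so that the cap is $\{q\geq a\}$. Let $\tau$ be the first time at which $q=a$. By It\^o's formula, $(q-a)^2$ has drift $\eta^2(1-q^2)-2\gamma q(q-a)$. This is continuous in $q$ and positive at $q=a$, so it is at least $-k(q-a)^2$ on $[a,1]$ for some $k>0$. Hence $e^{ks}(q_s-a)^2$, stopped at $\tau$, is a submartingale. Comparing its means at times $0$ and $t$ gives $(1-a)^2\leq e^{kt}(1-a)^2\,\PP(\tau>t)$.
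\end{proof}

The second is needed in Theorem \ref{stationarity} only when $S$ is not $C^2$.

\begin{lemma}[Lipschitz potentials]\label{mollify}
If $S$ is locally Lipschitz, then $\int e^{-S}K_tg\,d\Z=\int e^{-S}g\,d\Z$ for all measurable $g\geq0$.
\end{lemma}

\begin{proof}
It suffices to treat bounded $g$ with compact support. Let $S_n$ be mollifications of $S$, with forces $\f_n$ and weights $D^n_t$. Equation \eqref{eq:invariance} holds for each $S_n$, since its proof did not use the integrability of $e^{-S_n}$.

Only starting positions within distance $t$ of the support of $g$ contribute. Restricted to these, $\mathbb Q$ is a finite measure, and all positions $\y_s$, $s\leq t$, lie in one compact set $B$. On $B$ we have $S_n\to S$ uniformly, and $\f_n\to\f$ boundedly and almost everywhere. The distribution of each $\y_s$ is dominated by Lebesgue measure, so
\begin{equation*}
    \int\!\!\int_0^t|\f_n-\f|^2(\y_s)\,ds\,d\mathbb Q\leq t\int_B|\f_n-\f|^2\,d\x\longrightarrow0 .
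\end{equation*}
By the It\^o isometry, $D^n_t\to D_t$ in measure. The weights are bounded in $L^2$ because the $\f_n$ are uniformly bounded on $B$, so the convergence also holds in $L^1$. We may thus let $n\to\infty$ in $\int e^{-S_n(\y_0)}D^n_t\,g(\Z^0_t)\,d\mathbb Q=\int e^{-S_n}g\,d\Z$.
\end{proof}

\end{document}
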